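# The growth function of convex n-gon classifiers for large n

Claude

*Autonomous unpublished manuscript*

## Abstract

The growth function of a classifier family is the largest number of labelings that the family can produce on $m$ points. The Vapnik-Chervonenkis dimension records only where this function first drops below $2^m$. For convex $n$-gon classifiers with an unrestricted inner label and $n\ge2$, Takács showed that the dimension is $2n+2$. We prove that the growth function of this family is exactly $4\sum_{k=0}^{n}\binom{m-1}{2k}$ for every $m\ge 2$, provided that $n$ exceeds an absolute constant. For such $n$ and $m\geq7$ we also find all extremal point sets in general position. For every $n\ge2$ we prove the same formula in an explicit range of $m$, which is enough to contain the theorem of Takács.

## 1 Introduction

Following Takács [1], let MIN(2, n) and MAX(2, n) be the families of planar classifiers

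$$\mathbf x\mapsto\operatorname{sgn}\min_{1\le i\le n}(\mathbf w_i^T\mathbf x+b_i)\qquad\text{and}\qquad \mathbf x\mapsto\operatorname{sgn}\max_{1\le i\le n}(\mathbf w_i^T\mathbf x+b_i),$$

with $\operatorname{sgn}(0)=1$. Their union MINMAX(2, n) is the family of *convex $n$-gon classifiers*. Such a classifier gives one label to an intersection of $n$ halfplanes and the other label to the rest of the plane. Either label may be the inner one.

The *growth function* $\Pi_n(m)$ is the maximum number of labelings of $m$ points by MINMAX(2, n). The Vapnik-Chervonenkis (VC) dimension is the largest $m$ with $\Pi_n(m)=2^m$. The classical bound on the difference between error probability and training error is expressed through $\ln\Pi_n(2m)$, and the VC dimension serves there to estimate this quantity [2].

The VC dimension of MIN(2, n) is $2n+1$ [3]. The main theorem of [1] says that the VC dimension of MINMAX(2, n) is $2n+2$ for $n\ge2$, that is,

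$$\Pi_n(2n+2)=2^{2n+2},\qquad \Pi_n(2n+3)<2^{2n+3}.$$

Sauer's lemma [4] then gives $\Pi_n(m)\le\sum_{j\le 2n+2}\binom mj$. Cover's formula $\Pi_1(m)=m^2-m+2$ [5] gives $\Pi_n(m)\le2(m^2-m+2)^n$. Later work found the order of magnitude of the VC dimension in dimensions four and higher, for polytopes with a bounded number of facets [6] or vertices [7]. I know of no published exact formula for $\Pi_n$ with $n\ge2$. Our result is the following.

**Theorem 1.** *There is an absolute constant $n_0$ with the following property. Let $n,m\ge2$, and suppose that*

*(a) $m\le\max\{2n+3,\ 4n-6\sqrt n\}$, or*

*(b) $n\ge n_0$, with $m$ arbitrary.*

*Then*

$$\Pi_n(m)=4\sum_{k=0}^{n}\binom{m-1}{2k}.$$

*If $n\ge n_0$ and $m\ge7$, then an $m$-point set $P$ with no three collinear points attains this maximum if and only if it has a point $o$ such that $P\setminus\{o\}$ is in convex position and no $2n+2$ points of $P$ in convex position include $o$.*

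Case (a) contains the theorem of Takács and sharpens its second half to $\Pi_n(2n+3)=2^{2n+3}-4$. The main work is case (b). Its proof is indirect and supplies no numerical value for $n_0$.

For the pairs $n,m\ge2$ not covered, we prove only that the formula is a lower bound, and that it becomes an upper bound when $m-1$ is replaced by $m$. So for each fixed $n\geq2$ and $m\to\infty$, the first estimate quoted above is too large by a factor of order $m^2$, and the second by a factor tending to $(2n)!/2$.

The notion of a tangle comes from [1]. Lemma 2 below is Theorem 2 of that paper for at least seven points, with control on the size of the tangle. Advancing tangent lines around a convex set, as in Lemma 4, is a standard idea in polygonal separation, see for example [8].

## 2 Concepts for the proof

Throughout, $n\ge2$. Point sets are finite and in general position, meaning that no three points are collinear. This loses nothing. After a slight increase of the constants $b_i$, every labeling is realized with strict inequalities, so it survives a small perturbation of the points.

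We write $P-p$ and $P+p$ for deleting and adding a point. A *vertex* of $P$ is a vertex of its convex hull $\operatorname{conv}P$. An index "$\le j$" denotes summation over $0,\dots,j$. For $M\ge1$ put

$$\Phi(M)=2\sum_{k=0}^n\binom M{2k}=2\binom{M-1}{\le 2n}=\binom M{\le2n}+\binom{M-1}{2n}.$$

The equalities follow from Pascal's rule.

**Definition 1.** A *section* of $P$ is its intersection with a halfplane. A set $A\subseteq P$ is a *trace* if $P\setminus A$ is a union of at most $n$ sections. A *split* is an unordered pair $\{A,P\setminus A\}$, and it is *realizable* if at least one of its parts is a trace. The number of realizable splits is $s(P)$.

MINMAX(2, n) produces exactly $2s(P)$ labelings of a nonempty set $P$. The restriction of a realizable split to a subset is realizable.

**Definition 2.** For brevity, a point set is called *convex* if it is in convex position. It is *almost convex* if deleting a suitable point leaves a convex set. The numbers of convex and non-convex $j$-subsets of $P$ are $X_j(P)$ and $N_j(P)$, and $\nu_j(P)=N_j(P)/\binom{|P|}j$.

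**Definition 3.** A *blocker* of a convex set $T\subseteq P$ is a point $x\in P$ for which $T+x$ is not convex. A convex set without blockers is *free*. We write $z_j$ for the fraction of $j$-subsets of $P$ that are free, and $Z(p)$ for the number of free $2n$-subsets that avoid $p$.

We use the following elementary facts.

- **(F1)** The sections of a convex set $Q$ are its cyclic intervals. Hence a labeling of $Q$ is realizable exactly when the label changes at most $2n$ times around $Q$. There are $\Phi(|Q|)$ such labelings.
- **(F2)** Every non-convex set contains a non-convex quadruple. Thus $T$ is free exactly when no triple of $T$ lies in a non-convex quadruple of $P$. Convexity and freeness pass to subsets, so $\nu_j$ is nondecreasing and $z_j$ is nonincreasing in $j$.
- **(F3)** There are at most $4N_{j+1}(P)$ pairs $(T,x)$ with $T$ a convex $j$-subset of $P$ and $x$ a blocker of $T$. Indeed, $x$ belongs to every non-convex quadruple of $T+x$.
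- **(F4)** Direct the edges of convex polygons counterclockwise. If $|T|\ge3$, $x\notin T$ and $T+x$ is convex, then $x$ lies to the right of exactly one edge of $T$.

**Definition 4.** A *tangle* consists of six distinct points $x,y,a,b,c,d$ with $x\in\operatorname{conv}\{y,a,b\}$ and $y\in\operatorname{conv}\{x,c,d\}$.

This is a special case of the tangled position of [1]. No realizable split separates $\{y,a,b\}$ from $\{x,c,d\}$.

**Definition 5.** For $A\ne\emptyset$ and $x\notin\operatorname{conv}A$, let $I_A(x)$ be the set of unit vectors $u$ with $u^Tx>u^Ta$ for all $a\in A$.

This is a nonempty open arc of the unit circle. Several points lie in a common halfplane missing $A$ exactly when their arcs have a common element.

We also need three classical results.

- **Pajor's lemma [9].** A family $\mathcal F$ of subsets of a finite set shatters at least $|\mathcal F|$ sets. Here $S$ is *shattered* if each subset of $S$ has the form $S\cap A$ with $A\in\mathcal F$.
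- **Harris's inequality [10].** For decreasing events $E_i$ depending on finitely many independent 0–1 variables, $\Pr(\bigcap E_i)\ge\prod\Pr(E_i)$.
- **Hoeffding's inequality [11].** For $t\geq0$, the number of heads in $k$ fair coin tosses is at least $k/2+t$ with probability at most $e^{-2t^2/k}$.

## 3 The proof

In the notation above, the formula of Theorem 1 says that the maximum of $s(P)$ over $m$-point sets is $\Phi(m-1)$. We begin with the sets that attain this value.

**Lemma 1.** *Let $P=Q+o$, where $Q$ is convex and $|P|=m\ge2$. Then $s(P)\le\Phi(m-1)$. Equality holds if and only if no convex $(2n+2)$-subset of $P$ contains $o$.*

*Proof.* Identify splits with red–blue colorings in which $o$ is red. By (F1) the inequality holds, with equality exactly when every coloring of $Q$ with at most $2n$ changes gives a realizable split of $P$.

Suppose that a convex $(2n+2)$-set contains $o$, and color it alternately. Its points other than $o$ show $2n$ changes, and their coloring extends to $Q$ without further changes. The resulting split of $P$ is not realizable, so equality fails.

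Now suppose that there is no such set. Take a coloring of $Q$ with at most $2n$ changes, with red part $A$ and blue part $B$. If $B=\emptyset$ there is nothing to prove. If $|A|\le1$, a thin strip shows that $A+o$ is a trace. Otherwise $Q$ consists of $k$ red and $k$ blue runs, where $1\le k\le n$. There are two cases.

1. *Suppose $o\notin\operatorname{conv}B$.* We show that $B$ is a trace. Each red run lies in a halfplane missing $B$, and so does $o$. We are done unless $k=n$ and no halfplane missing $B$ contains both $o$ and a whole red run. Assume this situation.

   The arcs $I_B(x)$ of one red run have a common element, and no such element lies in $I_B(o)$. Arcs belonging to different red runs are disjoint. Fix a red run, and cut the circle at a common element of the arcs of another red run. The arcs of the fixed run and $I_B(o)$ become intervals with empty intersection. Hence two of them are disjoint, and one of these two is $I_B(o)$.

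   We obtain points $x_1,\dots,x_n$, one from each red run, such that the arcs of $o,x_1,\dots,x_n$ are pairwise disjoint. These $n+1$ points are therefore vertices of $B\cup\{o,x_1,\dots,x_n\}$. No two of them are adjacent, since the outer normal of the joining edge would lie in both arcs. So this set has at least $2n+2$ vertices, including $o$, a contradiction.

2. *Suppose $o\in\operatorname{conv}B$.* We show that $A+o$ is a trace. A blue run whose hull avoids $o$ is a section of $P$. The hulls of the runs are disjoint, so we may assume that exactly one blue run $B_1$ has $o$ in its hull. Let $b,b'$ be its ends.

   The set $(Q\setminus B_1)\cup\{b,o,b'\}$ is convex and has at least $2k+2$ points, so $k<n$. Let $a,a'$ be the two red neighbors of $B_1$. The convex wedge bounded by the rays $oa$ and $oa'$ contains $A+o$ and misses $B_1$. Thus two halfplanes remove $B_1$, and $k+1\le n$ halfplanes remove $B$. □

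Place $Q$ on the parabola $y=x^2$ and put $o$ far enough below it. Then $o$ forms a non-convex quadruple with any three points of $Q$. By Lemma 1, $\Pi_n(m)\ge2\Phi(m-1)$ for all $n,m\ge2$. It remains to treat sets that are not almost convex.

**Lemma 2.** *If $|P|\ge7$ and $P$ is not almost convex, then $P$ contains a tangle.*

*Proof.* Suppose that there is no tangle. Call a point *inner* if it is not a vertex of $P$. There are at least two inner points. For an inner point $x$, let $E(x)$ be the set of vertices $v$ of $P$ such that $x$ is a vertex of $P-v$.

Take two inner points, and draw them on a horizontal line with $x$ to the left of $y$. The line crosses two edges of $\operatorname{conv}P$. These share an endpoint, as otherwise we have a tangle. Call the left edge $vb$ and the right edge $vc$, with $v$ above the line. Then $x\in\operatorname{conv}\{y,v,b\}$ and $y\in\operatorname{conv}\{x,v,c\}$, so

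$$E(x)\subseteq\{v,b\},\qquad E(y)\subseteq\{v,c\}.$$

We claim that $v\in E(x)$. Otherwise an edge $ww'$ of $\operatorname{conv}(P-v)$ crosses the line to the left of $x$, with $w$ above the line. The triples $\{y,w,w'\}$ and $\{x,v,c\}$ form a tangle unless $w'=c$. But $w$ lies in the triangle $vbc$, so $wb$ crosses the line to the left of $wc$. Then $\{y,w,b\}$ and $\{x,v,c\}$ form a tangle. This proves the claim, and by symmetry $v\in E(y)$.

So the sets $E(x)$ intersect pairwise, each lies within an edge of the hull, and no two are the same pair. They have no common element, since deleting it would leave a convex set. Hence there are exactly three of them, and they are the sides of a triangle. Then $P$ has three vertices and three inner points, contrary to $|P|\ge7$. □

This settles case (a). For $m\le2n+2$ we have $\Phi(m-1)=2^{m-1}$, so let $m\ge2n+3\geq7$. A set with a tangle satisfies $s(P)\le2^{m-1}-2^{m-6}$, whereas

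$$\Phi(m-1)=2^{m-1}-2\sum_{j>2n}\binom{m-2}j.$$

It suffices that the last sum be at most $2^{m-7}$. For $m=2n+3$ it equals 1. For $m\le4n-6\sqrt n$, Hoeffding's inequality bounds it by $2^{m-2}e^{-9/2}<2^{m-7}$.

For large $m$ a single tangle is not enough, and we need two finer bounds. From now on $|P|=m\ge2n+3$ and $M=m-1$.

**Lemma 3.** *Suppose that $P$ is not almost convex, and let $p\in P$. Let $\mu(p)$ be the fraction of $(2n+1)$-subsets $S$ of $P-p$ for which $S+p$ is not convex. Then*

$$s(P)\le\binom M{\le2n}-\binom{M-6}{\le2n-6}+\mu(p)\binom M{2n+1}.$$

*Proof.* Represent each realizable split by its part avoiding $p$. If this family shatters $S\subseteq P-p$, then every split of $S+p$ is realizable. Hence $S+p$ contains neither a tangle nor a convex $(2n+2)$-set. Lemma 2 gives $|S|\le2n+1$, and in case of equality $S+p$ is not convex.

Fix a tangle in $P$, and six points of $P-p$ that include all its points other than $p$. No shattered set contains all six. Now apply Pajor's lemma. □

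**Lemma 4.** *If $p$ is a vertex of $P$, then*

$$s(P)\le X_{\le2n}(P)+X_{2n}(P-p)-Z(p).$$

*Proof.* Let $Y_j$ count the $j$-sets $S\subseteq P-p$ for which $S+p$ is convex. We divide the traces into three groups.

The first group consists of the traces containing $p$. If they shatter $S\subseteq P-p$, then every point of $S$ is a vertex of $S+p$. So is $p$. Hence $S+p$ is convex, and $|S|\le2n$ by (F1). By Pajor's lemma this group has at most $Y_{\le2n}$ members.

Write $x\prec a$ if $x$ lies strictly to the right of the directed line $pa$. Since $p$ is a vertex, this is a linear order on $P-p$. The second group consists of the traces $A\not\ni p$ for which $(P-p)\setminus A$ is the union of an initial segment of this order and at most $n-1$ sections. It includes $A=\emptyset$.

A set shattered by the second group is convex. No $2n$-set is shattered. Indeed, color it alternately, with its first point under $\prec$ in $A$. The initial segment then misses the set, and $n-1$ sections cannot remove the $n$ points of the other color. So this group has at most $X_{\le2n-1}(P-p)$ members.

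Let $A$ be any remaining trace, and let $B=P\setminus A$. Thus $A\neq\emptyset$ and $p\in B$. For distinct $b,a\in P$, let $H(b,a)$ consist of $b$ and the points of $P$ strictly to the right of the directed line $ba$. A slight rotation of the line shows that this is a section.

For $b\in B$, let $e_b$ be the counterclockwise end of the arc $I_A(b)$. The supporting line of $A$ with outer normal $e_b$ passes through $b$ and one point $a(b)\in A$, and $A$ lies weakly to the left of the directed line $b\,a(b)$. By general position the $e_b$ are distinct, and

$$H_b:=H(b,a(b))=\{b\}\cup\{x\in B:e_b\in I_A(x)\}.$$

Call a set of at most $n$ points $b\in B$ a *cover* if their sets $H_b$ have union $B$. A cover exists. Indeed, as $A$ is a trace, some $n$ directions meet all the arcs, and we can turn each counterclockwise until it reaches an end $e_b$. No cover contains $p$, because $H_p-p$ is an initial segment and $A$ is not in the second group. Consequently every cover has exactly $n$ points, since otherwise we could add $p$.

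Number the points of $B$ in the counterclockwise order of the $e_b$, with $p$ last. If $b'$ is the successor of $b$, then $H_b-b\subseteq H_{b'}$. Choose a cover $b_1,\dots,b_n$ with the largest sum of numbers. Then $b_i\notin H_{b_j}$ for $i\ne j$, since otherwise $b_i$ could be replaced by its successor.

Put $a_i=a(b_i)$. We have shown that $b_i$ is strictly to the left of $b_ja_j$ for all $i\ne j$. The $a_i$ are distinct, because the triangles $b_jab_i$ and $b_iab_j$ cannot both be positively oriented. Thus $T=\{b_1,a_1,\dots,b_n,a_n\}$ is a convex $2n$-subset of $P-p$, and the segments $b_ia_i$ are every second edge of it.

So each trace of the third group arises by choosing a convex $2n$-set $T\subseteq P-p$, choosing one of its two classes of alternate edges, and deleting from $P$ the sets $H(b,a)$ of these edges. Each $T$ gives two candidates, and both are traces.

- If $T+p$ is convex, then by (F4) only one candidate avoids $p$.
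- If moreover $T$ is free, then by (F4) the sets $H(b,a)$ of all $2n$ edges partition $P$. The two candidates are complementary, so their split was already counted in the first group.

The third group therefore adds at most $2X_{2n}(P-p)-Y_{2n}-Z(p)$ splits. Add the three bounds and use $X_{\le2n}(P)=Y_{\le2n-1}+X_{\le2n}(P-p)$. □

*Remark.* Since $Y_j\le X_j(P-p)$, Lemma 4 implies

$$s(P)\le2X_{\le2n}(P-p)-Z(p).\tag{1}$$

In particular $\Pi_n(m)\le2\Phi(m)$, which is the general upper bound mentioned in the introduction.

The next theorem completes case (b). Together with Lemma 1 it also gives the description of the extremal sets. For $7\le m\le2n+2$ that description already follows from Lemmas 1 and 2.

**Theorem 2.** *There is an $n_0$ such that, if $n\ge n_0$, $|P|=m\ge2n+3$ and $P$ is not almost convex, then $s(P)<\Phi(m-1)$.*

*Proof.* Otherwise there is a sequence of pairs $(n,P)$ with $n\to\infty$, where $m\geq 2n+3$, the set $P$ is not almost convex, and $s(P)\ge\Phi(M)$. All limits refer to this sequence, and we discard initial terms when needed. We show that free sets are rare, deduce that one point blocks almost everything, and then contradict Lemma 4.

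Lemma 3 gives, for every $p\in P$,

$$\binom{M-6}{\le2n-6}+\binom{M-1}{2n}\le\mu(p)\binom M{2n+1}.\tag{2}$$

In particular $\mu(p)\ge(2n+1)/M$.

It also follows that $\liminf M/n>4$. Along a subsequence with $M\le4n$, the first term of (2) would be at least $(\frac12-o(1))2^{M-6}$, while the right side is $o(2^M)$. Along a subsequence with $M/n\to4$, we would have $\binom{M-6}{2n-6-i}/\binom M{2n+1}\to2^{-6}$ for each fixed $i$, and 65 such terms contradict (2).

Hence $M>4n$, and there is a constant $\gamma<1$ with

$$\binom M{2n-i}\le\gamma^i\binom M{2n}\qquad(0\le i\le2n).\tag{3}$$

Since $\Phi(M)=2\sum_{j\le2n}(1-j/M)\binom Mj$, inequality (1) gives, for every vertex $p$,

$$0\le Z(p)\le2\sum_{j\le2n}\Big(\frac jM-\nu_j(P-p)\Big)\binom Mj.\tag{4}$$

By (3), the terms with $j<n$ make up an $o(1)$ fraction of $\binom M{\le2n}$. So (4) and the monotonicity of $\nu_j$ give $\nu_n(P-p)\le(2+o(1))n/M$. A random $n$-subset of $P$ contains $p$ with probability $n/m$, and therefore

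$$\nu_n(P)\le\frac{7n}{2M}\le\frac78.\tag{5}$$

**Lemma 5.** *Along the sequence, $z_{2n+1}\to0$.*

*Proof.* We need only consider terms in which a free $(2n+1)$-set $T$ exists. For each edge of $T$, choose a vertex of $P$ on its line or to the right of it. A point of $T$ is chosen at most twice, and by (F4) any other point at most once. Thus $P$ has more than $n$ vertices.

Let $\beta(p)=\mu(p)-\nu_{2n+1}(P-p)$. This is the fraction of $(2n+1)$-subsets of $P-p$ that are convex and blocked by $p$. By (F3),

$$\sum_{p\in P}\beta(p)\le4\binom m{2n+2}\Big/\binom M{2n+1}\le\frac{2m}n.$$

Choose a vertex $p$ with $\beta(p)\le2m/n^2$. Then

$$\frac{2n+1}M-\nu_{2n+1}(P-p)\le\eta:=\min\Big\{\frac{2n+1}M,\frac{2m}{n^2}\Big\}=O(n^{-1/2}).$$

A random $j$-subset of a $(2n+1)$-set fails to contain a given quadruple with probability at most $4(2n+1-j)/(2n+1)$. Hence, for $j\le2n$,

$$\frac jM-\nu_j(P-p)\le\eta+\frac{2(2n+1-j)}n.$$

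Now (3) and (4) give

$$Z(p)\Big/\binom M{2n}\le2\sum_{i\ge0}\gamma^i\Big(\eta+\frac{2(i+1)}n\Big)\to0.$$

From a uniform $(2n+1)$-subset of $P$, delete $p$ if it is present and a random point otherwise. The result is a uniform $2n$-subset of $P-p$. So $z_{2n+1}\le Z(p)/\binom M{2n}$. □

**Lemma 6.** *For each fixed positive integer $L$ and $t=\lfloor(n-1)/L\rfloor$, we have $z_t\to0$ along the sequence.*

*Proof.* Take $72L$ independent random subsets of $P$, each containing every point independently with probability $t/(6m)$. The union of any three has expected size at most $t/2$, so it has at most $t$ points with probability at least $1/2$. Given its size, it is uniform. It is therefore free with probability at least $z_t/2$.

Let $V$ be the union of all the sets. By (F2), $V$ is free exactly when all unions of three are free. Harris's inequality gives

$$\Pr(V\text{ is free})\ge(z_t/2)^{\binom{72L}3}.$$

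Since $Lt\ge n/2$, each point belongs to $V$ with probability at least $1-e^{-6n/m}\ge3n/m$. Here we used $1-e^{-2x}\ge x$ for $0\le x\le3/4$. By Chebyshev's inequality, $|V|\ge2n+1$ with probability $1-o(1)$. Thus $\Pr(V\text{ is free})\le z_{2n+1}+o(1)$, and Lemma 5 finishes the proof. □

**Lemma 7.** *In each term of the sequence one can choose a point $q$ and a vertex $p\ne q$ such that the fraction $\lambda$ of $n$-sets $T\subseteq P-p-q$ with $T+q$ convex tends to 0.*

*Proof.* Put $K=224$, fix an integer $L\ge16K$, and let $t=\lfloor(n-1)/L\rfloor$. For every convex $t$-set $U$ that is not free, select one blocker $y(U)$. Let $\alpha$ be the maximum over $x\in P$ of the probability that $y(U)$ is defined and equals $x$, for a uniform $t$-subset $U$ of $P$.

Take independent uniform $t$-sets $U_1,\dots,U_L$, and extend their union at random to an $(n-1)$-set $T$. By symmetry $T$ is uniform, so by (5) it is convex with probability at least $1/8$. Count the blockers of $T$, taking the count to be zero if $T$ is not convex. By (F3) and (5), the expected count is at most

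$$4\nu_n(P)\frac{m-n+1}n\le14.$$

By Markov's inequality, with probability at least $1/16$ the set $T$ is convex and has at most $K$ blockers. By Lemma 6, with probability $1-o(1)$ no $U_i$ is free. When both events occur, all $y(U_i)$ are defined and block $T$, so they take at most $K$ values. A union bound over sets of $K$ indices at which all these values appear gives

$$\frac1{16}-o(1)\le\binom LK(K\alpha)^{L-K}.$$

If $K\alpha<1/8$, the right side is at most $2^{3K-2L}<1/32$. Hence $\alpha\ge1/(8K)$.

Let $q$ attain the maximum $\alpha$, and let $p\ne q$ be a vertex. A uniform $t$-set contains $p$ with probability $t/m\le1/(16K)$, and a set blocked by $q$ does not contain $q$. So a uniform $t$-subset of $P-p-q$ is blocked by $q$ with probability at least $1/(16K)$.

A uniform $n$-subset of $P-p-q$ can be generated so that it contains $L$ independent such sets. Therefore $\lambda\le(1-1/(16K))^L$ for all late terms. As $L$ was arbitrary, the choice of $p,q$ that minimizes $\lambda$ has $\lambda\to0$. □

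Fix these points, and put

$$Q=P-q,\qquad R=Q-p,\qquad r=|R|=M-1,\qquad N=N_{2n}(Q),\qquad Z=Z(p).$$

Since $P$ is not almost convex, $Q$ contains a non-convex quadruple. Hence

$$N\ge\binom{M-4}{2n-4}>0.\tag{6}$$

Let $\Lambda$ be the number of sets $T\subseteq R$ with $|T|\le2n-1$ and $T+q$ convex. Sorting convex sets by whether they contain $q$, we get

$$X_{\le2n}(P)\le\binom M{\le2n}-N+2\Lambda,\qquad X_{2n}(P-p)\le\binom{M-1}{2n}+\Lambda.$$

Lemma 4 and $s(P)\ge\Phi(M)$ now give $N+Z\le3\Lambda$. The following lemma contradicts this.

**Lemma 8.** *Along a subsequence, $\Lambda=o(N+Z)$.*

*Proof.* First suppose that $M/n$ is bounded. By (6), $N$ is at least a positive constant times $\binom M{2n}$. By (3) and Lemma 7,

$$\Lambda\le\binom M{\le n-1}+\lambda\binom M{\le2n}=o\Big(\binom M{2n}\Big).$$

So we may assume that $M/n\to\infty$.

A *frame* is a sequence $f=(t_1,t_2,t_3,t_4)$ of points of $R$ such that $q,t_1,t_2,t_3,t_4$ is a convex pentagon in counterclockwise order. Let $R_f$ be the set of $x\in R$ for which $q,t_1,t_2,x,t_3,t_4$ is a convex hexagon in this order, and let $r_f=|R_f|$. A set $T$ *fits* $f$ if it consists of the four points of $f$ and a subset of $R_f$. Frames have three properties.

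- If $T\subseteq R$, $|T|\ge4$ and $T+q$ is convex, then $T$ fits a frame. Take the two successors and the two predecessors of $q$.
- A set $T$ fits at most one frame. Indeed, if it fits $f$, then $t_3t_4$, $t_4q$, $qt_1$, $t_1t_2$ are consecutive edges of $\operatorname{conv}(T+q)$.
- If a convex set $T$ fits $f$, then $T+q$ is convex. Indeed, the part of $\operatorname{conv}(T+q)$ to the right of $t_2t_3$ is a polygon with all its vertices in $T$. Each point of $T\cap R_f$ lies in this polygon, and so must be one of its vertices.

By the first property,

$$\Lambda\le\binom r{\le3}+\sum_f\binom{r_f}{\le2n-5}.$$

The first term is $o(N)$ by (6). For an integer $a\ge8n$, comparison with a geometric series of ratio $2n/(a-2n)$ gives

$$\binom a{\le2n-5}\le\frac{4n}a\binom a{2n-4}.\tag{7}$$

Put $\sigma=\lceil\sqrt{nM}\rceil$, so that $\sigma/n\to\infty$. Call $f$ *large* if $r_f\ge\sigma$. By (6) and (7), the other frames contribute at most

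$$M^4\binom\sigma{2n-4}\le M^4\Big(\frac\sigma{M-4}\Big)^{2n-4}N\le(4n)^4\Big(\frac{4n}M\Big)^{n-6}N=o(N).$$

Give each $2n$-set that fits a large frame $f$ the weight $4n/r_f$. By (7), the large frames contribute at most the total weight. Every weight is at most $4n/\sigma=o(1)$, so the non-convex sets and the free sets together have weight $o(N+Z)$.

It remains to bound the weight $W$ of those sets $T$ that are convex but not free. By the third property $T+q$ is convex, so $T$ has a blocker in $Q$. This blocker forms a non-convex quadruple with a triple of $T$. The number of $n$-subsets $S$ of $T$ containing this triple and the frame is at least

$$\binom{2n-7}{n-7}\ge2^{-8}\binom{2n}n.$$

Each such $S$ is convex, has a blocker in $Q$, and fits the same frame as $T$. By (F3) applied to $Q$, the number of possible sets $S$ is at most

$$4N_{n+1}(Q)\le4\nu_{2n}(Q)\frac M{n+1}\binom rn.$$

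Fix one such $S$. It determines the frame $f$. Let $\pi$ be the probability that a uniform $2n$-set $T$ with $S\subseteq T\subseteq R$ fits $f$ and has $T+q$ convex. We bound $\pi$ in two ways.

First, $T$ can be generated by adding to $S$ a uniform $n$-subset of $R$ and then further random points. Hence $\pi\le\lambda$. Second, all $n$ points of $T\setminus S$ must fall in $R_f$, so

$$\pi\le\Big(\frac{r_f+4}r\Big)^n\le\Big(\frac{2r_f}r\Big)^2.$$

Taking the geometric mean of the two bounds gives $\pi\cdot4n/r_f\le8n\sqrt\lambda/r$. Counting the pairs $(S,T)$ with their weights, we obtain

$$2^{-8}\binom{2n}nW\le4\nu_{2n}(Q)\frac M{n+1}\binom rn\binom{r-n}n\frac{8n\sqrt\lambda}r.$$

Here $\binom rn\binom{r-n}n=\binom{2n}n\binom r{2n}$, $\nu_{2n}(Q)\binom r{2n}\le N$ and $M\le2r$. Therefore $W\le2^{14}\sqrt\lambda\,N=o(N)$. □

This contradiction proves Theorem 2, and with it Theorem 1. □

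*Remark.* I do not know whether $n_0=2$ suffices for the formula of Theorem 1. The formula fails for $n=1$ and $m\ge4$, because MIN(2, 1) and MAX(2, 1) coincide.
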